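\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Elementary Proofs for Distributed Filter Design\\ in Cooperative $\mathcal{H}_\infty$-type Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short proofs of both theorems of Wu, Li, Ugrinovskii and Allg\"ower on computing filter gains from coupled linear matrix inequalities (LMIs). Under their assumptions of controllability and a connected, balanced graph, the feasible set is bounded, and their multiplier iteration drives the local variables to agreement exactly when the separated problem is feasible. Neither Riccati theory nor duality is used. The printed algorithm needs an index correction, and an extra margin if all LMIs are to hold strictly.
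\end{abstract}

\section{Introduction}

Cooperation allows a network of filters to estimate a state that none of them could estimate alone. In \cite{Ugr}, gains with guaranteed $\mc{H}_\infty$ performance were obtained from LMIs that couple neighboring nodes. Wu, Li, Ugrinovskii and Allg\"ower \cite{WLUA} then showed how the network itself can solve such LMIs. Each node keeps copies of the shared unknowns, and the alternating direction method of multipliers reconciles them. Their main result \cite[Theorem~2]{WLUA} states that the copies agree asymptotically. It rests on the boundedness of the feasible set \cite[Theorem~1]{WLUA}.

However, the existing proofs draw on considerable theory. Boundedness is derived in \cite{WLUA} from an auxiliary $\mc{H}_\infty$ control problem, the existence of a stabilizing Riccati solution, and a Riccati comparison theorem. For convergence, the reader is referred to \cite{BT}. The standard analysis \cite{BT,Boyd} starts from a saddle point of the Lagrangian, which for LMI constraints is usually supplied by a constraint qualification and a duality theorem. Ryu, Liu and Yin \cite{RLY}, whose work is the closest to our convergence argument, dispense with the saddle point. They use instead the theory of infimal displacement vectors \cite{Pazy,BBR} and a description of the range of the Douglas--Rachford operator \cite{BHM}.

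In this paper, we prove both theorems from the definition of controllability and the inequality that characterizes projection onto a convex set. Integrating one LMI along $n$ fixed trajectories bounds the unknowns, including the performance parameter $\beta$. If the problem is feasible, the bound on $\beta$ implies that the iteration moves only $O(\sqrt m)$ in $m$ steps. Since consecutive steps become nearly equal, they must tend to zero, and this gives agreement.

The ideas behind these steps have earlier sources. The integration is Willems' bound of a storage function by the required supply \cite{Wil}. The Douglas--Rachford form of the iteration and its firm nonexpansiveness are classical \cite{LM,EB}, and a linear cost is treated as a translation in \cite{LRY}. The passage from sublinear growth to vanishing steps goes back to \cite{BBR,RS}. The statement of our Lemma~\ref{lem:conv} also follows from \cite[Theorem~3 and Corollary~1]{RLY}, and an estimate related to our growth bound serves to study objective values in \cite[Lemma~5]{RLY}. Our contribution is the short route through these ideas. None of the cited results is assumed in the proofs.

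Section~II recalls the design conditions. Section~III contains the algorithm and the proofs. Section~IV shows by an example why two details of \cite{WLUA} have to be amended, and Section~V concludes.

\section{Preliminaries and Background}

We first fix the setting, which is that of \cite{WLUA}.

\subsection{Notation}
Inequalities between symmetric matrices refer to definiteness, and $*$ marks a block determined by symmetry. For $X\ge0$ we write $\|x\|_X^2=x^\top Xx$. Matrices carry the inner product $\tr(A^\top B)$ and its norm, and tuples carry the sum of the inner products of their entries. If $\mc K$ is a nonempty closed convex set in a Euclidean space, the point $\Pi w\in\mc K$ nearest to $w$ satisfies
\begin{equation}\label{eq:proj}
\langle w-\Pi w,\;y-\Pi w\rangle\le0\quad\text{for all } y\in\mc K .
\end{equation}

\subsection{Communication graphs}
The nodes $1,\dots,N$, with $N\ge2$, form a directed graph without loops. Node $k$ receives from the $p_k$ nodes in $\mc N_k$ and sends to the $q_k$ nodes in $\mc M_k$. We put $\overline{\mc N}_k=\mc N_k\cup\{k\}$ and $\overline{\mc M}_k=\mc M_k\cup\{k\}$.

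\subsection{Distributed $\mc H_\infty$ estimation and LMI conditions}
The plant $\dot x=Ax+B\xi$, $x\in\mathbb R^n$, is observed through $y_k=C_kx+D_k\xi+\overline D_k\eta_k$, where $\xi,\eta_k$ are disturbances and $E_k=D_kD_k^\top+\overline D_k\overline D_k^\top>0$. Fix $\alpha_k>0$ and $\rho>0$, and let
\begin{align*}
\widetilde A_k&=A+\alpha_kI-BD_k^\top E_k^{-1}C_k,\\
\widetilde B_k&=[\,B(I-D_k^\top E_k^{-1}D_k)\quad -BD_k^\top E_k^{-1}\overline D_k\,].
\end{align*}
The standing assumptions of \cite{WLUA} are the following.

\smallskip
\noindent\textbf{Assumption 1} The graph is connected, and $p_k=q_k$ for all $k$.

\noindent\textbf{Assumption 2} Every pair $(\widetilde A_k,\widetilde B_k)$ is controllable.
\smallskip

The unknowns are a scalar $\beta\ge0$, symmetric matrices $X_k>0$, and matrices $F_k\in\mathbb R^{n\times n}$. With $\theta_j=2\alpha_j/(q_j+1)$ and
\begin{align*}
Q_k&=X_k\widetilde A_k+\widetilde A_k^\top X_k-C_k^\top E_k^{-1}C_k+\beta(p_k+q_k)I,\\
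G_k&=[\,F_k-\beta I\ \ \cdots\ \ F_k-\beta I\,]\qquad(p_k\text{ blocks}),
\end{align*}
the design conditions for $k=1,\dots,N$ read
\begin{align}
\Phi_k&:=\begin{bmatrix}Q_k-p_k(F_k+F_k^\top)&X_k\widetilde B_k\\ *&-I\end{bmatrix}<0,\label{lmi1}\\
\Sigma_k&:=\begin{bmatrix}-\theta_kX_k&G_k\\ *&-\diag(\theta_jX_j)_{j\in\mc N_k}\end{bmatrix}<0,\label{lmi2}\\
\Theta_k&:=-\begin{bmatrix}\rho X_k&F_k^\top\\ F_k&X_k\end{bmatrix}<0.\label{lmi3}
\end{align}
A solution with $\beta>0$ yields filter gains with performance index $1/\beta$ \cite[Proposition~1]{WLUA}. This fact motivates the LMIs and is not used below.

\section{Distributed Calculation of Filter Gains}

Node $k$ holds the tuple $Y_k=(F_k,\beta^k,(X_j^k)_{j\in\overline{\mc N}_k})$, in which $\beta^k\ge0$ and the symmetric matrices $X_j^k>0$ are its copies of $\beta$ and $X_j$.

\medskip
\noindent\textbf{Problem 1} (\cite{WLUA}): Using only communication between neighbors, generate tuples $Y_k(t)$, $t\in\mathbb N$, each satisfying \eqref{lmi1}--\eqref{lmi3} in its own copies, such that as $t\to\infty$,
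\begin{equation}\label{eq:agree}
\begin{aligned}
\beta^{k}(t)-\beta^{l}(t)&\to0&&\text{for all }k,l,\\
X_j^{k}(t)-X_j^{l}(t)&\to0&&\text{for all $j$ and }k,l\in\overline{\mc M}_j .
\end{aligned}
\end{equation}

We begin with boundedness. The version below contains \cite[Theorem~1]{WLUA} and also covers the local problems.

\medskip
\begin{Theorem}\label{thm:bdd}
Under Assumptions 1 and 2, for every $\rho>0$ and every $k$, the set
\[
\{(\beta,X_k,F_k):\ \beta\ge0,\ \Phi_k\le0,\ \Theta_k\le0\}
\]
is bounded. In particular, the feasible set of \eqref{lmi1}--\eqref{lmi3}, $k=1,\dots,N$, is bounded.
\end{Theorem}

\begin{proof}
We drop the index $k$. Since $-\Theta\ge0$, we have $X\ge0$, and the Cauchy--Schwarz inequality for the form $-\Theta$ at the vectors $(a,0)$ and $(0,b)$ gives
\begin{equation}\label{eq:CS}
|b^\top Fa|\le\sqrt\rho\,\|a\|_X\|b\|_X .
\end{equation}
Put $\widehat A=\widetilde A-p\sqrt\rho\,I$. Evaluating $\Phi\le0$ at a vector $(x,v)$ and using \eqref{eq:CS} with $a=b=x$, we obtain
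\begin{multline}\label{eq:diss}
2x^\top X(\widehat Ax+\widetilde Bv)+\beta(p+q)\|x\|^2\\
\le\|Cx\|_{E^{-1}}^2+\|v\|^2 .
\end{multline}
A shift by a multiple of $I$ preserves controllability. Hence, for each coordinate vector $e_i$, we can fix a trajectory of $\dot x=\widehat Ax+\widetilde Bv$ with $x(0)=0$ and $x(1)=e_i$. Along it, the first term of \eqref{eq:diss} is the derivative of $x^\top Xx$, so
\[
e_i^\top Xe_i+\beta(p+q)\!\int_0^1\!\|x\|^2\le\int_0^1\!\big(\|Cx\|_{E^{-1}}^2+\|v\|^2\big).
\]
The integrals do not depend on $(\beta,X,F)$, both terms on the left are nonnegative, and the coefficient of $\beta$ is positive. Thus $\beta$ and the diagonal of $X$ are bounded. Then $X$ is bounded because $X\ge0$, and $F$ is bounded by \eqref{eq:CS}.
\end{proof}
\medskip

Next, let $\Omega_k$ be the set of tuples $Y_k$ with $\beta^k\ge0$ and
\begin{equation}\label{eq:local}
\begin{gathered}
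\Phi_k\le-\diag(\delta X_k^k,0),\qquad \Sigma_k\le-\delta I,\\
\Theta_k\le-\diag(\varepsilon X_k^k,0),
\end{gathered}
\end{equation}
where the matrices are evaluated at the copies of node $k$, and $\delta>0$, $\varepsilon\ge0$ are fixed. The sets used in \cite{WLUA} are those with $\varepsilon=0$. The second inequality already forces $X_j^k\ge(\delta/\theta_j)I$, so $\Omega_k$ is closed and convex. The lower right blocks of $\Phi_k$ and $\Theta_k$ are negative definite. Therefore every $Y_k\in\Omega_k$ satisfies \eqref{lmi1} and \eqref{lmi2}, and it satisfies \eqref{lmi3} strictly if $\varepsilon>0$ and with $\le$ if $\varepsilon=0$.

The separated problem is
\begin{equation}\label{eq:prog}
\begin{aligned}
\text{minimize }\ &-\textstyle\sum_{k}\beta^k\\
\text{subject to }\ &Y_k\in\Omega_k,\quad\beta^k=\widetilde\beta,\quad X_j^k=\widetilde X_j
\end{aligned}
\end{equation}
for all $k$ and $j\in\overline{\mc N}_k$. If the strict LMIs \eqref{lmi1}--\eqref{lmi3} have a common solution, then \eqref{eq:prog} is feasible for all sufficiently small $\delta$ and $\varepsilon$.

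Fix $c>0$. The algorithm starts from any $Y_k(0)\in\Omega_k$, real $\lambda^k(0)$ and symmetric $\Lambda_j^k(0)$.

\medskip
\noindent\textbf{Algorithm 1: Passage from $t$ to $t+1$}

\noindent 1) Average, for all $j$:
\begin{align*}
\widetilde\beta(t+1)&=\frac1N\sum_{k=1}^N\big(\beta^k(t)-\lambda^k(t)/c\big),\\
\widetilde X_j(t+1)&=\frac1{q_j+1}\sum_{k\in\overline{\mc M}_j}\big(X_j^k(t)-\Lambda_j^k(t)/c\big).
\end{align*}
2) For all $k$, let $Y_k(t+1)$ be any minimizer over $\Omega_k$ of
\begin{multline*}
-(1+\lambda^k(t))\beta^k+\frac c2|\widetilde\beta(t+1)-\beta^k|^2\\
+\sum_{j\in\overline{\mc N}_k}\Big(\frac c2\|\widetilde X_j(t+1)-X_j^k\|^2-\langle\Lambda_j^k(t),X_j^k\rangle\Big).
\end{multline*}
3) Update, for all $k$ and $j\in\overline{\mc N}_k$:
\begin{align*}
\lambda^k(t+1)&=\lambda^k(t)+c\big(\widetilde\beta(t+1)-\beta^k(t+1)\big),\\
\Lambda_j^k(t+1)&=\Lambda_j^k(t)+c\big(\widetilde X_j(t+1)-X_j^k(t+1)\big).
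\end{align*}

\begin{Remark}\label{rem:index}
These are the updates that belong to the augmented Lagrangian of \cite{WLUA}. The listing printed there leaves out a node's own copy: it averages over $\mc M_j$ in Step~1 and updates only $j\in\mc N_k$ in Step~3. We regard this as a misprint, since with those index sets \eqref{eq:agree} can fail; see Section~IV.
\end{Remark}
\medskip

The analysis takes two lemmas. Collect all copies $\beta^k,X_j^k$ in one vector $u$. Let $\mc K$ be the set of those $u$ that can be completed by some $F_1,\dots,F_N$ to tuples $Y_k\in\Omega_k$. This set is convex. It is closed, because each $\Omega_k$ is closed and $F_k$ is bounded on it by Theorem~\ref{thm:bdd}. Let $\Pi$ be the projection onto $\mc K$.

Let $\mc S$ be the subspace on which all copies of the same unknown coincide. The orthogonal projection $P$ onto $\mc S$ averages these copies, and we write $P^\perp=I-P$. Feasibility of \eqref{eq:prog} means $\mc K\cap\mc S\ne\emptyset$, and \eqref{eq:agree} means $P^\perp u(t)\to0$.

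Finally, arrange three more vectors in the same way as $u$. In the positions of $\beta^k$ and $X_j^k$, the vector $z$ has entries $\widetilde\beta$ and $\widetilde X_j$, the vector $\mu$ has $\lambda^k/c$ and $\Lambda_j^k/c$, and the vector $g\in\mc S$ has $1/c$ and $0$.

\medskip
\begin{Lemma}\label{lem:form}
The minima in Step~2 are attained, and the vectors $w(t)=z(t+1)+\mu(t)+g$ satisfy $u(t+1)=\Pi w(t)$ and
\begin{equation}\label{eq:rec}
\begin{aligned}
w(t+1)&=Tw(t)+g,\\
Tw&:=P\Pi w+P^\perp(w-\Pi w).
\end{aligned}
\end{equation}
\end{Lemma}

\begin{proof}
The costs in Step~2 add up to $\frac c2\|u-w(t)\|^2$ plus a constant, so they are minimized at $u(t+1)=\Pi w(t)$. Write $w=w(t)$. Step~3 gives $\mu(t+1)+g=w-\Pi w$, and the following Step~1 gives
\[
z(t+2)=P\big(u(t+1)-\mu(t+1)\big)=P(2\Pi w-w)+g .
\]
The sum of these two identities is \eqref{eq:rec}.
\end{proof}

\medskip
\begin{Lemma}\label{lem:conv}
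In a Euclidean space, let a closed convex set $\mc K$ meet a subspace $\mc S$. Let $g\in\mc S$ be such that $\langle g,\cdot\rangle$ is bounded above on $\mc K$. Then every solution of \eqref{eq:rec} satisfies $P^\perp\Pi w(t)\to0$.
\end{Lemma}

\begin{proof}
Given $w,w'$, put $a=\Pi w-\Pi w'$ and $b=w-w'-a$. Then $w-w'$ is the sum of $Tw-Tw'=Pa+P^\perp b$ and $Pb+P^\perp a$. These two vectors have inner product $\langle a,b\rangle$, which is nonnegative by \eqref{eq:proj}. Hence
\begin{multline}\label{eq:firm}
\|Tw-Tw'\|^2+\|(w-w')-(Tw-Tw')\|^2\\
\le\|w-w'\|^2 .
\end{multline}

Take $u^*\in\mc K\cap\mc S$, so that $Tu^*=u^*$. Since $g\in\mc S$, the quantity $\langle g,Tw\rangle=\langle g,\Pi w\rangle$ is bounded above. By \eqref{eq:firm}, there is thus a constant $\kappa$ such that, for all $t$,
\begin{align*}
&\|w(t+1)-u^*\|^2\\
&\quad=\|Tw(t)-u^*\|^2+2\langle g,Tw(t)-u^*\rangle+\|g\|^2\\
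&\quad\le\|w(t)-u^*\|^2+\kappa .
\end{align*}
Therefore $\|w(m)-w(0)\|=O(\sqrt m)$.

For the steps $d(t)=w(t+1)-w(t)$, inequality \eqref{eq:firm} gives
\[
\|d(t+1)\|^2+\|d(t)-d(t+1)\|^2\le\|d(t)\|^2 .
\]
So $\|d(t)\|$ decreases to a limit $\ell$, and $d(t+1)-d(t)\to0$. For fixed $m$, it follows that $w(t+m)-w(t)-m\,d(t)\to0$. As the map $w\mapsto Tw+g$ does not increase distances,
\[
m\ell=\lim_{t\to\infty}\|w(t+m)-w(t)\|\le\|w(m)-w(0)\| .
\]
The right side is $O(\sqrt m)$, so $\ell=0$. Applying $P^\perp$ to \eqref{eq:rec} now yields $P^\perp\Pi w(t)=-P^\perp d(t)\to0$.
\end{proof}

\medskip
We arrive at \cite[Theorem~2]{WLUA}. Feasibility is left implicit there, and we show that it is exactly what is needed.

\medskip
\begin{Theorem}\label{thm:main}
Let Assumptions 1 and 2 hold, and let $c,\delta>0$ and $\varepsilon\ge0$. For every initialization as above, Algorithm~1 is well defined, runs in parallel with communication between neighbors only, and keeps $Y_k(t)\in\Omega_k$. It satisfies \eqref{eq:agree} if and only if \eqref{eq:prog} is feasible. In that case it solves Problem~1, where \eqref{lmi3} holds strictly if $\varepsilon>0$ and with $\le$ if $\varepsilon=0$.
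\end{Theorem}

\begin{proof}
The iterates exist by Lemma~\ref{lem:form} and lie in $\Omega_k$ by construction. Steps 2 and 3 are local. For Step~1, note that no edge leaves the set of nodes reachable from a given node. By balance no edge enters it either, so it contains all nodes. Thus $N-1$ rounds of forwarding along edges let each node compute the averages exactly.

Suppose \eqref{eq:prog} is feasible. By Theorem~\ref{thm:bdd}, $\langle g,u\rangle=\frac1c\sum_k\beta^k$ is bounded on $\mc K$. Lemmas \ref{lem:form} and \ref{lem:conv} give $P^\perp u(t)\to0$, which is \eqref{eq:agree}.

Conversely, suppose \eqref{eq:agree} holds. Theorem~\ref{thm:bdd} bounds $\beta^k(t)$ and $X_k^k(t)$, and \eqref{eq:agree} then bounds the other copies. So $u(t)$ has an accumulation point, which lies in $\mc K\cap\mc S$.
\end{proof}

\medskip
\begin{Remark}
The variants in \cite[Remarks 3 and 4]{WLUA} prescribe $\beta$ or give the nodes additional copies. With those copies taken as unconstrained symmetric matrices, only $\mc K$ and $\mc S$ change, and the same proof applies. Step~1 may also be carried out by any other exact averaging protocol.
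\end{Remark}

\section{Example}

A scalar example explains Remark~\ref{rem:index} and the margin $\varepsilon$. Take two nodes that send to each other, with
\begin{gather*}
A=-1,\qquad D_k=0,\qquad \delta=\tfrac14,\qquad\varepsilon=0,\\
B=C_k=\overline D_k=\alpha_k=\rho=c=1 .
\end{gather*}
Then $\widetilde A_k=0$ and $\widetilde B_k=[\,1\ \ 0\,]$, so both assumptions hold. Write $X$ for a node's own variable and $X'$ for its copy of the other node's variable. Conditions \eqref{eq:local} become
\begin{gather*}
X^2+\tfrac14X+2(\beta-F)\le1,\qquad |F|\le X,\\
X,X'\ge\tfrac14,\qquad (F-\beta)^2\le(X-\tfrac14)(X'-\tfrac14).
\end{gather*}
They hold for $\beta=F=\frac14$, $X=\frac12$ and any $X'\ge\frac12$, so \eqref{eq:prog} is feasible. They also imply $(X-1)^2+2\beta\le2$, whence $\beta\le1$ and $X\le1+\sqrt2$. Start both nodes at the point just given, with $X'=3$ and all multipliers equal to $1$.

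With the index sets printed in \cite{WLUA}, Step~1 gives $\widetilde X_1(t+1)=X_1^2(t)-\Lambda_1^2(t)$. The cost in Step~2 then depends on $X_1^2$ through $\frac12(X_1^2-X_1^2(t))^2$. Increasing $X'$ preserves the constraints, so $X_1^2(t+1)\ge X_1^2(t)$. Thus $X_1^2(t)\ge3$ while $X_1^1(t)\le1+\sqrt2$, and \eqref{eq:agree} fails.

With either choice of index sets, the first cost in Step~2 depends on $\beta$ through $\frac12(\beta-\frac54)^2$, whereas $\beta\le1$. If $|F|<X$ held at a minimizer, raising $\beta$ and $F$ by the same small amount would preserve the constraints and lower the cost. Hence $|F|=X$ at $t=1$, and $\Theta_k$ is singular. With $\varepsilon=0$, the strict form of \eqref{lmi3} therefore cannot be guaranteed.

\section{Conclusion}

We have reproved the boundedness and agreement theorems of \cite{WLUA} under the assumptions made there, for the algorithm with corrected index sets and a feasible separated problem. One integration replaces the Riccati analysis, and a square-root growth bound replaces the saddle point. As in \cite[Theorem~2]{WLUA}, the conclusion is asymptotic agreement of locally feasible iterates; convergence to an optimizer is not asserted.

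\end{document}
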